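# Total Variation Minimization Restores Edges from Random Pixels at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) inpainting is valued for its treatment of edges, but its known guarantees do not use their geometry. We determine how accurately it restores an $N\times N$ image with smooth edges from $m$ random pixels. For the standard isotropic finite difference model and piecewise constant images, the mean square error is of exact order $(mN)^{-1/3}$ for $CN\le m\le cN^2$. At $m\asymp N$ this is the minimax rate $m^{-2/3}$, whereas no linear method does better than $m^{-1/2}$ and anisotropic TV does not converge. The continuous inpainting model of Chan and Shen attains the minimax rate on a whole range of $m$, both for edges of unknown Hölder smoothness and for piecewise smooth cartoon images. None of these rates has a logarithmic loss. The upper bounds follow from two inequalities valid for all bounded functions of bounded variation.

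**Keywords:** total variation, missing data restoration, cartoon images, minimax rate, calibration, discretization error

## 1. Introduction

Total variation minimization [21] is a standard way to fill in missing pixels, and the usual reason for choosing it is that it restores edges well. This paper gives that claim a sharp quantitative form.

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, and let $f\in BV(\mathbb T)$ satisfy $0\le f\le1$. Its isotropic total variation is $\mathrm{TV}(f)=|Df|(\mathbb T)$. Bold letters denote arrays on the periodic grid $\Omega=(\mathbb Z/N\mathbb Z)^2$. In particular, $\mathbf f[k]$ is the mean of $f$ over the pixel $Q_k=(k+[0,1)^2)/N$. The set $\Lambda$ of known pixels is a uniformly random $m$-subset of $\Omega$, and $\rho=m/N^2$. We observe $\mathbf g\in[0,1]^\Lambda$ with
$$\frac1m\sum_{k\in\Lambda}|\mathbf g[k]-\mathbf f[k]|^2\le\eta^2 .$$

We study two classical models. The first uses the usual isotropic discretization [7], with forward differences $\nabla_j\mathbf u[k]=\mathbf u[k+e_j]-\mathbf u[k]$ and the Euclidean norm:
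$$\min_{\mathbf u}\ J(\mathbf u):=\sum_{k\in\Omega}|\nabla\mathbf u[k]|\quad\text{subject to}\quad\frac1m\sum_{k\in\Lambda}|\mathbf u[k]-\mathbf g[k]|^2\le\eta^2. \tag{1.1}$$
The second is the noise-free continuous model of Chan and Shen [10]:
$$\min_{u\in BV(\mathbb T)}\ \mathrm{TV}(u)\quad\text{subject to}\quad u=\mathbf f[k]\ \text{ on }Q_k,\quad k\in\Lambda. \tag{1.2}$$
By truncation, both have solutions with values in $[0,1]$. We denote such solutions by $\mathbf u^\Lambda$ and $u^\Lambda$, and our results hold for every choice of them.

Our aim is to find the true size of the error when $f$ has smooth edges. Let $\eta=0$. If $f$ is piecewise constant and its edges are disjoint $C^2$ Jordan curves, we prove
$$\mathbb E\,\frac1{N^2}\|\mathbf u^\Lambda-\mathbf f\|_2^2\asymp(mN)^{-1/3}\qquad\text{for }CN\le m\le cN^2. \tag{1.3}$$
If $f$ is a cartoon image, that is, piecewise smooth with smooth edges, we prove
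$$\mathbb E\,\|u^\Lambda-f\|_{L_2}^2\le Cm^{-2/3}\qquad\text{for }N^{9/7}\le m\le cN^{3/2}. \tag{1.4}$$
No method can improve on $m^{-2/3}$ when $N\le m\le cN^{3/2}$. Thus (1.4) is optimal, and so is (1.3) at $m\asymp N$, where only a bounded number of pixels per row is known on average.

The closest earlier work is that of Cai, Choi and Wei [2], which builds on [4]; see [3] for wavelet frames. For the anisotropic version of (1.1) and $f\in BV$, they bound the mean square error by $C(N/m)^{1/2}(\log N)^{3/2}$. They also consider piecewise constant images, for which their method gives no improvement. Deterministic holes are treated in [9, 17], and the recovery of shapes from a full set of pixel values in [13]. For TV regularization with $m$ noisy observations, the rates in [15, 16] for $BV$ and cartoon images are $m^{-1/2}$ up to logarithms. Faster rates are known for unions of axis-parallel rectangles [11, 22].

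The rate $m^{-2/3}$ is classical in edge estimation [18], and goes back to random convex hulls [20]. It is usually reached, sometimes up to logarithms, by fitting the edge explicitly or by using a directional dictionary [6, 12]. To our knowledge, it was not known that TV inpainting reaches it. The blur caused by $J$ was quantified by Caillaud and Chambolle [5], who found an energy error of order $N^{-2/3}$ for denoising a straight diagonal edge. The same effect is responsible for the exponent in (1.3).

Unlike [2], we use no covering numbers. We measure how far a gradient is from being aligned with a Lipschitz vector field. This quantity is familiar as De Giorgi's excess [14] and as the Bregman distance of TV [1, 8]. The main new step is that it controls the pointwise oscillation of an array on long thin boxes that follow the edges, so that one sample is enough for a whole box. Boxes containing no sample are handled, with no logarithmic loss, by Lindley's recursion for queues [19] and a Caccioppoli inequality with a random weight.

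Section 2 states the two general error estimates. Sections 3 and 4 apply them to piecewise constant and cartoon images, and give the matching lower bounds. Section 5 contains the longer proofs, and Section 6 lists what remains open.

## 2. Approximation error of isotropic TV minimization

The regularity of the level lines of $f$ enters through the following quantity.

**Definition 2.1.** For $K\ge1$, the *excess* of $f$ is
$$\mathcal E(f,K)=\min\Big\{\mathrm{TV}(f)-\int_{\mathbb T}z\cdot Df\ :\ z:\mathbb T\to\mathbb R^2,\ |z|\le1,\ \operatorname{Lip}(z)\le K\Big\}.$$

The excess lies in $[0,\mathrm{TV}(f)]$ and is nonincreasing in $K$. It vanishes when $Df/|Df|$ extends to a $K$-Lipschitz field. We shall use values of $K$ up to
$$K_*=\frac{c_*\,m/N}{1+\rho^{2/3}\ln N},$$
where $c_*>0$ is a small absolute constant.

The first estimate holds uniformly over the continuous counterpart of the hypothesis space of [2]. Writing $\mathbf u$ for the pixel means of $u$, put
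$$\mathscr M(f)=\Big\{u:\ 0\le u\le1,\ \ \mathrm{TV}(u)\le\mathrm{TV}(f),\ \ \frac1m\sum_{k\in\Lambda}|\mathbf u[k]-\mathbf g[k]|^2\le\eta^2\Big\}.$$

**Theorem 2.2.** *There is an absolute constant $C$ such that, for $1\le K\le K_*$,*
$$\mathbb E\sup_{u\in\mathscr M(f)}\|u-f\|_{L_1}\le C\left[\mathrm{TV}(f)\Big(\frac{K^{1/3}}{m^{2/3}}+\frac1N\Big)+\frac{\mathcal E(f,K)}K+\eta+\frac1{N^2}\right].$$

The second estimate concerns the finite difference model.

**Theorem 2.3.** *There is an absolute constant $C$ such that, if $K_*\ge1$,*
$$\mathbb E\,\frac1{N^2}\|\mathbf u^\Lambda-\mathbf f\|_1\le C\left[\frac{\mathrm{TV}(f)}{(mN)^{1/3}}+\frac Nm\,\mathcal E(f,K_*)+\eta+\frac1{N^2}\right].$$

The proofs are in Sections 5.1 and 5.2. Since all values lie in $[0,1]$, both theorems also bound the mean square error.

The next lemma lets us apply Theorem 2.2 to the model (1.2), locally and one level at a time.

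**Lemma 2.4.** *Let $A$ have finite perimeter, and suppose that $\mathbf f[k]\ge t$ whenever $Q_k$ meets $A$. For $\delta>0$ put $\tilde u=\min\{1,(u^\Lambda-t+\delta)_+/\delta\}$. Then $\min\{\tilde u,1_A\}$ belongs to $\mathscr M(1_A)$, formed with the exact samples of $1_A$ and $\eta=0$.*

**Proof.** On every sampled pixel we have $\tilde u\ge1_A$. Hence $\min\{\tilde u,1_A\}=1_A$ there, and $u^\Lambda-\delta\tilde u+\delta\max\{\tilde u,1_A\}$ is feasible for (1.2). The coarea formula gives
$$\mathrm{TV}(u^\Lambda)=\mathrm{TV}(u^\Lambda-\delta\tilde u)+\delta\,\mathrm{TV}(\tilde u),$$
so minimality implies $\mathrm{TV}(\tilde u)\le\mathrm{TV}(\max\{\tilde u,1_A\})$. The submodularity inequality
$$\mathrm{TV}(\max\{\tilde u,1_A\})+\mathrm{TV}(\min\{\tilde u,1_A\})\le\mathrm{TV}(\tilde u)+\mathrm{TV}(1_A)$$
then yields $\mathrm{TV}(\min\{\tilde u,1_A\})\le\mathrm{TV}(1_A)$. $\square$

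## 3. Application to piecewise constant image restoration

In this section and the next, $\eta=0$. We begin with the images
$$f=\alpha_0+\sum_{l=1}^n\alpha_l1_{A_l},\qquad n\ge1,\quad\alpha_1,\dots,\alpha_n\ne0, \tag{3.1}$$
where $A_l$ is the interior of a $C^2$ Jordan curve $\Gamma_l\subset(0,1)^2$. The following theorem gives the order of the error for each individual image. It is proved in Section 5.3.

**Theorem 3.1.** *Let $f$ be as in (3.1), with disjoint curves. There are $c,C>0$, depending only on $f$, such that for $CN\le m\le cN^2$,*
$$c\,(mN)^{-1/3}\le\mathbb E\,\frac1{N^2}\|\mathbf u^\Lambda-\mathbf f\|_2^2\le\mathbb E\,\frac1{N^2}\|\mathbf u^\Lambda-\mathbf f\|_1\le C(mN)^{-1/3}.$$
*If the curves are allowed to cross transversally, the same holds for $CN^{7/5}\le m\le cN^2$.*

The error is that of a band of width $\rho^{-1/3}$ pixels along the edges, although neighbouring samples are about $\rho^{-1/2}$ pixels apart. Heuristically, an edge spread over $w$ pixels has a discretization cost $w^{-2}$ per unit length, and the samples inside it cost $\rho w$. These balance at $w=\rho^{-1/3}$.

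The condition $m\gtrsim N$ is necessary. Extending the data by zero gives $J(\mathbf u^\Lambda)\le4m$. By the Poincaré inequality, $\mathbf u^\Lambda$ is then within $Cm/N$ of a constant in mean absolute error.

We next consider rougher edges. Fix a sufficiently large $H$, and let $1<\beta\le2$. Define
$$\Psi_\beta=\{\psi:\ \|\psi\|_{C^{1,\beta-1}(\mathbb T)}\le H,\ \ |\psi|+|\nabla\psi|\ge1/H\},\qquad\mathcal F_\beta=\{1_{\{\psi>0\}}:\psi\in\Psi_\beta\}.$$
In statements about these classes, constants may depend on $\beta$ and $H$.

**Theorem 3.2.** *Let $f\in\mathcal F_\beta$ and $\gamma=(1+\beta)/(2\beta-1)$. Let $C_0$ be a sufficiently large constant, and assume $C_0N^\gamma\le m\le N^{1+1/\beta}$. Then*
$$\mathbb E\,\|u^\Lambda-f\|_{L_1}\le Cm^{-\beta/(1+\beta)}.$$
*If also $m\le2C_0N^\gamma$, the same bound holds for $\mathbb E\,N^{-2}\|\mathbf u^\Lambda-\mathbf f\|_1$.*

**Proof.** Let $r=m^{-1/(1+\beta)}$, and let $\psi_r$ be a mollification of $\psi$ at scale $r$. Then $|\nabla\psi_r-\nabla\psi|\le Cr^{\beta-1}$ and $|\nabla^2\psi_r|\le Cr^{\beta-2}$. The field
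$$z=\nabla\psi_r/\max\{|\nabla\psi_r|,1/(2H)\}$$
has Lipschitz constant at most $K=Cr^{\beta-2}$. On the edge, with inner normal $\nu$, we have $|z|=1$ and $1-z\cdot\nu=\frac12|z-\nu|^2\le Cr^{2\beta-2}$. Since $\mathrm{TV}(f)\le C$,
$$\mathcal E(f,K)/K+K^{1/3}m^{-2/3}+N^{-1}\le Cr^\beta.$$

The assumptions on $m$ give $\rho^{2/3}\ln N\le C$ and $m/N\ge C_0^{1/\gamma}r^{\beta-2}$, so $K\le K_*$. Theorem 2.2 therefore bounds the expected error over $\mathscr M(f)$ by $Cr^\beta$.

The same argument, with $2H$ in place of $H$, applies to the sets $\{\psi>2H/N\}$ and $\{\psi<-2H/N\}$. Apply Lemma 2.4 with $t=\delta=1$ to $u^\Lambda$ on the first set and to $1-u^\Lambda$ on the second. The rest of $\mathbb T$ has area at most $C/N$, which proves the first claim.

If $m\le2C_0N^\gamma$, then $m/N\asymp K$, and Theorem 2.3 gives the second claim. $\square$

The model (1.2) has no parameter, so it adapts to $\beta$ automatically. The next proposition shows that the rates are optimal, and that neither linear methods nor anisotropic TV can replace isotropic TV. Parts (a) and (b) adapt classical arguments [18] to pixel data. The proof is in Section 5.4.

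**Proposition 3.3.** *The following lower bounds hold for the expected mean square error.*

*(a) If $N\le m\le cN^{1+1/\beta}$, every method has error at least $cm^{-\beta/(1+\beta)}$ for some $f\in\mathcal F_\beta$.*

*(b) If $m\le cN^2$, every method that is linear in the data for each $\Lambda$ has error at least $cm^{-1/2}$ for the indicator of some disc of radius $1/4$.*

*(c) Replace $J$ in (1.1) by the anisotropic seminorm $J_1(\mathbf u)=\sum_k(|\nabla_1\mathbf u[k]|+|\nabla_2\mathbf u[k]|)$. If $N\le m\le cN^{3/2}$ and $f$ is the indicator of a disc of radius $1/4$, every choice of solution has error at least $c(N/m)^4$.*

## 4. Application to cartoon function approximation

We call $f$ a *cartoon* if $f=f_1$ on $\{\psi>0\}$ and $f=f_2$ elsewhere, where $\psi\in\Psi_2$ and $f_1,f_2:\mathbb T\to[0,1]$ have $C^{1,1}$ norm at most $H$.

The level lines of a cartoon have corners where they meet the edge, so in general no single Lipschitz field is aligned with all of them. We therefore use Lemma 2.4 to compare the solution with many small smooth sets.

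**Theorem 4.1.** *If $f$ is a cartoon and $m\le N^{3/2}$, then*
$$\mathbb E\,\|u^\Lambda-f\|_{L_2}^2\le C\left(m^{-2/3}+(N/m)^3\right),$$
*where $C$ depends only on $H$.*

The proof is in Section 5.5. The first term dominates when $m\ge N^{9/7}$. Since the cartoons include $\mathcal F_2$, Proposition 3.3(a) shows that (1.2) is minimax optimal up to a constant in the range (1.4).

## 5. Technical proofs

In Sections 5.1–5.3, lengths are measured in pixels. Thus functions live on $\mathbb R^2/N\mathbb Z^2$, and $Q_k=k+[0,1)^2$. We write $t_\pm=\max\{\pm t,0\}$, and $U(y,r)$ for the closed square with centre $y$ and half-side $r$.

Fix $K\ge1$ and a field $z$ admissible in Definition 2.1, and put
$$p(x)=z(x/N),\qquad\kappa=K/N,\qquad V=\int|Df|,\qquad E=V-\int p\cdot Df.$$
Then $p$ is $\kappa$-Lipschitz, $V=N\,\mathrm{TV}(f)$, and $J(\mathbf f)\le2V$. For an optimal $z$ we have $E=N\mathcal E(f,K)$.

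Let $w,L$ be positive integers, put $\lambda=L^2/w$, and assume
$$L\ge w^2,\qquad8\le\rho wL\le27,\qquad\kappa(\lambda+w\ln N)\le c_0. \tag{5.1}$$
Here $c_0$ is a small absolute constant, and we take $c_*=c_0/102$. The constants in Lemmas 5.1 and 5.2 do not depend on $c_0$. Note that $\kappa L\le c_0w/L$. Also, $L$ and $w\ln N$ are at most $c_0N$, and $m\ge2$.

### 5.1. Proof of Theorem 2.2

For $|p|\le1$ and $\xi\in\mathbb R^2$, define the *defect* $d(p,\xi)=|\xi|-p\cdot\xi\ge0$. The four discs $\{|p-a/2|<3/4\}$, with $a\in\{\pm e_1,\pm e_2\}$, cover the closed unit disc. We describe everything for $a=e_1$. The other directions are obtained by exchanging the coordinates and by changing the signs of both $p$ and the function considered. These operations preserve the defect.

Suppose $|p-e_1/2|\le7/8$. Then $p\cdot\xi-\xi_1/2\le\frac78|\xi|$, that is,
$$|\xi|\le4\xi_1+8d(p,\xi). \tag{5.2}$$
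Put
$$s(p)=\frac{-p_2}{p_1+1-|p|^2},\qquad\tau(p)=(s(p),1).$$
The denominator equals $\frac54-|p-e_1/2|^2>\frac14$, so $s$ is bounded and Lipschitz. We have
$$(p_1+1-|p|^2)\,\tau(p)\cdot\xi=(p_1\xi_2-p_2\xi_1)+(1-|p|^2)\xi_2.$$
Moreover, $(p_1\xi_2-p_2\xi_1)^2\le|\xi|^2-(p\cdot\xi)^2\le2|\xi|d$ and $(1-|p|^2)|\xi|\le2d\le4|\xi|$. Therefore
$$|\tau(p)\cdot\xi|\le C\sqrt{|\xi|\,d(p,\xi)}. \tag{5.3}$$

Let $\Omega_a=\{x\in\Omega:|p(x)-a/2|\le3/4\}$. For $x\in\Omega_a$ and $a=e_1$, define a box of exactly $wL$ grid points:
$$B_x^a=\{x+(\lfloor t\,s(p(x))\rfloor+i,\ t):\ 0\le t<L,\ 0\le i<w,\ \ t,i\in\mathbb Z\}.$$

We treat two cases together.

- In the *function case*, $u\in BV$, $\mathbf u$ is its array of pixel means, and $\mu=Du$.
- In the *array case*, $\mathbf u$ is given, $u$ is its piecewise constant extension, and $\mu=\sum_k\nabla\mathbf u[k]\,\delta_k$.

In both cases $\sigma=|\mu|-p\cdot\mu$ is a nonnegative measure, written $\sigma_u$ or $\sigma_{\mathbf u}$ respectively. We use $\|\cdot\|$ for total mass, and $\operatorname{osc}$ for maximum minus minimum.

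**Lemma 5.1.** *Assume (5.1), and in the array case assume also $L=w^2$. Then*
$$\sum_a\sum_{x\in\Omega_a}\operatorname*{osc}_{B_x^a}\mathbf u\le C\big(\lambda\|\sigma\|+w\|\mu\|\big).$$

**Proof.** Fix $x\in\Omega_{e_1}$. Put $\tau=\tau(p(x))$, $y_t=x+t\tau$, and $\widetilde B_x=\bigcup_{0\le t\le L}U(y_t,8w)$. By (5.1), on a neighbourhood of $\widetilde B_x$ we have
$$|p(y)-e_1/2|\le7/8,\qquad|\tau(p(y))-\tau|\le Cw/L. \tag{5.4}$$

*Step 1: one pixel is controlled by an average.* Let $k\in B^a_x$, and choose $t$ with $|k-y_t|\le w$. We claim that, for every $\alpha\in\mathbb R$,
$$|\mathbf u[k]-\alpha|\le\frac8{w^2}\int_{U(y_t,4w)}|u-\alpha|+2\sigma(\widetilde B_x). \tag{5.5}$$
For $0\le\theta\le1/8$, inequality (5.2) gives
$$\xi_1\pm\theta\xi_2\ge-2d,\qquad(1-\theta)\xi_1+\theta\xi_2\ge-2d.$$

In the function case, let $\bar u(y)$ be the mean of $u$ over $y+[0,1]^2$. Slide this square with velocity $(1,\theta)$. Each point stays inside it for time at most $1$. Hence, by mollification,
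$$\bar u(y+T(1,\theta))-\bar u(y)\ge-2\sigma(W), \tag{5.6}$$
whenever the closed region $W$ swept by the square lies in $\widetilde B_x$. Apply this with $y=k$ and with $y=k-T(1,\theta)$, and average over $T\in[w,2w]$ and $\theta\in[0,1/8]$. The point $T(1,\theta)$ has density at most $8/w^2$, which gives (5.5).

In the array case, the same inequalities give, at all grid points used below,
$$\begin{aligned}\mathbf u[j]&\le(1-\theta)\mathbf u[j+e_1]+\theta\,\mathbf u[j+e_2]+2\sigma[j],\\ \mathbf u[j]&\ge(1-\theta)\mathbf u[j-e_1]+\theta\,\mathbf u[j-e_1+e_2]-2\sigma[j-e_1].\end{aligned}$$
Each line describes a random walk that visits no point twice. Iterate $T<2w$ times, and put $\pi_i=\binom Ti\theta^i(1-\theta)^{T-i}$. We obtain
$$\sum_{i=0}^T\pi_i\,\mathbf u[k+(-T,i)]-2\sigma(\widetilde B_x)\le\mathbf u[k]\le\sum_{i=0}^T\pi_i\,\mathbf u[k+(T-i,i)]+2\sigma(\widetilde B_x).$$
Average over $\theta\in[0,1/8]$ and $T\in\{w,\dots,2w-1\}$. Since $\int_0^1\pi_i\,d\theta=1/(T+1)$, each pixel receives weight at most $8/w^2$. This again gives (5.5).

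*Step 2: averages vary little along the box.* Put
$$X=\frac L{w^2}\,\sigma(\widetilde B_x)+\frac1L\,|\mu|(\widetilde B_x).$$
For a fixed smooth $\zeta$ supported in $[-7,7]^2$, let
$$S_\zeta(t)=w^{-2}\int\zeta\Big(\frac{y-y_t}w\Big)u(y)\,dy,\qquad\text{so that}\qquad S_\zeta'(t)=w^{-2}\int\zeta\Big(\frac{y-y_t}w\Big)\,\tau\cdot Du.$$
By (5.3) and (5.4), $|\tau\cdot\mu|\le C\big(\frac Lw\sigma+\frac wL|\mu|\big)$ on $\widetilde B_x$.

In the array case, $D_ju$ spreads the mass $\nabla_j\mathbf u[k]$ over one side of $Q_k$. Replacing $Du$ by $\mu$ therefore changes $S_\zeta'(t)$ by at most $Cw^{-3}|\mu|(U(y_t,8w))$.

Each point lies in $U(y_t,8w)$ for time at most $16w$. Using $L=w^2$ in the array case, we get in both cases
$$\int_0^L|S'_\zeta(t)|\,dt\le C_\zeta X. \tag{5.7}$$

*Step 3: conclusion.* Fix a smooth probability density $\varphi$ supported in $[-1,1]^2$. Fix also $\zeta\ge0$ as above, with $\zeta=1$ on $[-6,6]^2$. Integration by parts gives
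$$S_{\partial_1\zeta}(t)=-w^{-1}\int\zeta\Big(\frac{y-y_t}w\Big)\,D_1u.$$
Thus the mean of $|S_{\partial_1\zeta}|$ over $[0,L]$ is at most $CX$. By (5.7), its maximum is also at most $CX$.

The Poincaré inequality and (5.2) now give
$$w^{-2}\int_{U(y_t,4w)}|u-S_\varphi(t)|\le\frac Cw|\mu|(U(y_t,5w))\le C|S_{\partial_1\zeta}(t)|+C\sigma(\widetilde B_x)\le CX.$$
For the middle inequality, integrate (5.2) against $\zeta((\cdot-y_t)/w)$. In the array case, give the point $k$ the mean of this weight over the right side of $Q_k$.

By (5.5) with $\alpha=S_\varphi(t)$, and (5.7) for $\varphi$, we conclude that $\operatorname{osc}_{B_x^a}\mathbf u\le CX$.

Finally, if $y\in\widetilde B_x$, then (5.4) places $x$ within $Cw$ of the segment $y-[0,L]\tau(p(y))$. Hence each $y$ lies in at most $CwL$ of the sets $\widetilde B_x$. Summing over $x$ proves the lemma. $\square$

A box contains no sample with probability that need not tend to zero. The next lemma transfers the error in empty boxes to occupied boxes nearby.

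**Lemma 5.2.** *Assume (5.1). There are an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le N^{-2}$ and a random array $0\le\mathbf q\le Cw\ln N$ with the following properties.*

*(i) For all $x$, $\mathbb E\,e^{\mathbf q[x]/(4w)}\le C$. The same holds conditionally on any event $\{k\in\Lambda\}$.*

*(ii) On $\mathcal G$, every array $\mathbf h$ satisfies*
$$\|\mathbf h\|_1\le C\sum_a\sum_{x\in\Omega_a}\Big(\operatorname*{osc}_{B_x^a}\mathbf h+\mathbf q[x]\,(a\cdot\nabla\mathbf h[x])_-\Big)+\frac C\rho\sum_{k\in\Lambda}|\mathbf h[k]|.$$

**Proof.** Take $a=e_1$. Let $b[x]=1$ if $x\in\Omega_a$ and $B_x^a\cap\Lambda=\emptyset$, and let $b[x]=0$ otherwise.

Suppose $x,x'\in\Omega_a$ lie in one row and their boxes meet. Then $|x-x'|<w+C\kappa L|x-x'|$, so $|x-x'|<2w$. Also, any fixed set $S$ misses $\Lambda$ with probability at most $e^{-\rho|S|/2}$, with or without the conditioning in (i). Hence, if $x_1,\dots,x_n$ lie in one row at mutual distances at least $2w$,
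$$\mathbb E\,e^{\sum_ib[x_i]}=\mathbb E\prod_i\big(1+(e-1)b[x_i]\big)\le\big(1+(e-1)e^{-4}\big)^n\le e^{n/4}.$$

Let $T_0=2w\lceil24\ln N\rceil$, which is at most $N/2$. Define
$$Z_T^\pm[x]=\sum_{t=0}^{T-1}\Big(b[x\mp te_1]-\frac12\Big),\qquad q^\pm[x]=\max_{0\le T\le T_0}Z_T^\pm[x].$$
Split the sum into residue classes modulo $2w$ and use convexity of the exponential. For $2wn\le T_0$ this gives
$$\mathbb E\,e^{Z^\pm_{2wn}[x]/(2w)}\le e^{-n/4}.$$
Since $Z_T^\pm\le Z^\pm_{2w\lfloor T/2w\rfloor}+w$, summing over $n$ yields $\mathbb E\,e^{q^\pm[x]/(2w)}\le C$.

Let $\mathbf q[x]$ be the maximum of $q^+[x]+q^-[x+e_1]$ and its analogues for the other three directions. Then $\mathbf q\le T_0$, and (i) holds. Let $\mathcal G$ be the event that $Z^\pm_{T_0}\le0$ everywhere, for all four directions. By Markov's inequality, $\mathbb P(\mathcal G^c)\le8N^2\cdot N^{-6}\le N^{-2}$.

On $\mathcal G$, the maximum defining $q^\pm$ is attained at some $T<T_0$. Therefore
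$$b[x]-\tfrac12\le q^\pm[x]-q^\pm[x\mp e_1]. \tag{5.8}$$
Take a Lipschitz partition of unity subordinate to the four discs, and compose it with $p$. This gives arrays $\chi_a\ge0$ supported in $\Omega_a$, with sum $1$ and $|\nabla\chi_a|\le C\kappa$. Multiply (5.8) by $\chi_a\mathbf h_\pm$, sum by parts, and add the two inequalities. Both $\mathbf h_+[x]-\mathbf h_+[x+e_1]$ and $\mathbf h_-[x+e_1]-\mathbf h_-[x]$ are at most $(\nabla_1\mathbf h[x])_-$, so
$$\sum_x\big(b-\tfrac12\big)\chi_a|\mathbf h|\le\sum_{x\in\Omega_a}\mathbf q[x](\nabla_1\mathbf h[x])_-+C\kappa T_0\|\mathbf h\|_1.$$

If $x\in\Omega_a$ and $b[x]=0$, compare $\mathbf h[x]$ with its value at a sample in $B_x^a$. Each sample lies in at most $CwL\le C/\rho$ boxes, so
$$\sum_x(1-b)\chi_a|\mathbf h|\le\sum_{x\in\Omega_a}\operatorname*{osc}_{B_x^a}\mathbf h+\frac C\rho\sum_{k\in\Lambda}|\mathbf h[k]|.$$
Add the last two inequalities and sum over $a$. The left side becomes $\frac12\|\mathbf h\|_1$, and the term $C\kappa T_0\|\mathbf h\|_1$ is absorbed by (5.1). $\square$

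**Proof of Theorem 2.2.** Take $z$ optimal, and put
$$w=\big\lceil(\kappa/(c_*\rho^2))^{1/3}\big\rceil,\qquad L=\lceil8/(\rho w)\rceil.$$
Since $K\le K_*$, we have $w\le2\rho^{-1/3}$. It follows that $L\ge w^2$, $8\le\rho wL\le10$, $\kappa\lambda\le100c_*$ and $\kappa w\ln N\le2c_*$. Thus (5.1) holds.

Let $u\in\mathscr M(f)$ and $\mathbf h=\mathbf u-\mathbf f$. We have $\|\sigma_f\|=E$, and integration by parts gives
$$\|\sigma_u\|\le V-\int p\cdot Du\le E+2\kappa\|u-f\|_{L_1}.$$
By (5.6) with $T=1$ and $\theta=0$,
$$\sum_{x\in\Omega_a}(a\cdot\nabla\mathbf u[x])_-\le C\|\sigma_u\|.$$
Moreover, $\sum_\Lambda|\mathbf h|\le2m\eta$, and the Poincaré inequality on each pixel gives $\|u-f\|_{L_1}\le\|\mathbf h\|_1+CV$. By Lemmas 5.1 and 5.2, on $\mathcal G$,
$$\|u-f\|_{L_1}\le C(\lambda+w\ln N)\big(E+\kappa\|u-f\|_{L_1}\big)+C\Big(wV+\sum_x\mathbf q|\nabla\mathbf f|+N^2\eta\Big).$$

Absorb the term containing $\|u-f\|_{L_1}$, using (5.1). Since $\mathbb E\,\mathbf q[x]\le Cw$, and the error is at most $N^2$ off $\mathcal G$,
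$$\mathbb E\sup_{u\in\mathscr M(f)}\|u-f\|_{L_1}\le C\big(E/\kappa+wV+N^2\eta+1\big).$$
Dividing by $N^2$ gives the theorem. $\square$

### 5.2. Proof of Theorem 2.3

Take $K=K_*$, $w=\lceil2\rho^{-1/3}\rceil$ and $L=w^2$. Then $\lambda=w^3$, and (5.1) holds. Write $\mathbf u=\mathbf u^\Lambda$. Since $\mathbf f$ is feasible, $J(\mathbf u)\le2V$.

The array $\mathbf f$ can have a defect of order $V$ even when $E=0$. We therefore compare $\mathbf u$ with a blurred image.

**Lemma 5.3.** *There is a deterministic array $\mathbf v$ with*
$$\|\mathbf v-\mathbf f\|_1\le CwV,\qquad J(\mathbf v)\le CV,\qquad\|\sigma_{\mathbf v}\|\le C(E+V/w^2).$$

**Proof.** Extend $f$ periodically. Let $\phi(x)=(2\pi w^2)^{-1}e^{-|x|/w}$ and $\mathbf v[k]=(\phi*f)(k)$. We have $\|\phi*f-f\|_{L_1}\le CwV$ and $|\nabla(\phi*f)|\le\phi*|Df|$. The last function varies by a bounded factor over any bounded distance. This gives the first two estimates.

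Write $Df=\nu|Df|$ with $|\nu|=1$. Then
$$\nabla\mathbf v[k]=\int_{\mathbb R^2}\phi(k-y)\,\xi(k,y)\,d|Df|(y),\qquad\xi_j(k,y)=\nu_j(y)\int_0^1\frac{\phi(k-y+te_j)}{\phi(k-y)}\,dt.$$
The quotient lies in $[e^{-1/w},e^{1/w}]$. Hence $|\xi|\le2$, and $\nu'=\xi/|\xi|$ satisfies $|\nu'-\nu|\le C/w$.

For unit vectors, $2d(p,\nu)=|\nu-p|^2+1-|p|^2$. Therefore $d(p,\nu')\le2d(p,\nu)+|\nu'-\nu|^2$. Since $d(p,\cdot)$ is convex and positively homogeneous,
$$\sigma_{\mathbf v}[k]\le C\int_{\mathbb R^2}\phi(k-y)\Big(d(p(y),\nu(y))+w^{-2}+\kappa|k-y|\Big)\,d|Df|(y).$$
Sum over $k$ and use $\kappa w\le w^{-2}$. $\square$

Put $\mathbf h=\mathbf u-\mathbf v$. The next lemma is the weighted Caccioppoli inequality.

**Lemma 5.4.** *If $\Theta\ge0$ is an $\varepsilon$-Lipschitz function on $\Omega$, then*
$$\sum_x\Theta\sigma_{\mathbf u}\le\sum_x\Theta\sigma_{\mathbf v}+(4\varepsilon+2\kappa\max\Theta)\|\mathbf h\|_1+4\sum_{k\in\Lambda}\Theta[k]\,|\mathbf h[k]|.$$

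**Proof.** Let $\operatorname{div}=-\nabla^{\mathsf T}$ be the backward difference divergence. The array $\mathbf u$ minimizes $J$ among all arrays that agree with it on $\Lambda$. Hence there is a field $\mathbf P$ with $|\mathbf P|\le1$, $\mathbf P\cdot\nabla\mathbf u=|\nabla\mathbf u|$, and $\operatorname{div}\mathbf P=0$ off $\Lambda$.

We have $\sigma_{\mathbf u}=(\mathbf P-p)\cdot\nabla\mathbf u$ and $\sigma_{\mathbf v}\ge(\mathbf P-p)\cdot\nabla\mathbf v$. Thus
$$\sum_x\Theta(\sigma_{\mathbf u}-\sigma_{\mathbf v})\le-\sum_x\mathbf h\operatorname{div}\big(\Theta(\mathbf P-p)\big).$$
By the product rule, this divergence has absolute value at most $4\varepsilon+2\kappa\Theta+4\Theta1_\Lambda$. $\square$

**Proof of Theorem 2.3.** For an absolute constant $\varepsilon\in(0,1)$ chosen below, put
$$\Theta[x]=\lambda+\max_{y\in\Omega}\big(\mathbf q[y]-\varepsilon|x-y|\big).$$
This weight is $\varepsilon$-Lipschitz, and $\lambda+\mathbf q\le\Theta\le\lambda+Cw\ln N$. By Lemma 5.2(i),
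$$\mathbb E\,e^{(\Theta[x]-\lambda)/(4w)}\le C\sum_ye^{-\varepsilon|x-y|/(4w)}\le C(w/\varepsilon)^2.$$
Since $w\ln w\le\lambda$, it follows that
$$\mathbb E\,\Theta[x]^2\le C_\varepsilon\lambda^2,\qquad\text{and likewise}\qquad\mathbb E\big(\Theta[x]^2\mid x\in\Lambda\big)\le C_\varepsilon\lambda^2. \tag{5.9}$$

On $\Omega_a$, inequality (5.2) gives $(a\cdot\nabla\mathbf h)_-\le2\sigma_{\mathbf u}+|\nabla\mathbf v|$. Also $1/\rho\le\lambda$. By Lemmas 5.1 and 5.2, on $\mathcal G$,
$$\|\mathbf h\|_1\le C_1\Big(\sum_x\Theta(\sigma_{\mathbf u}+\sigma_{\mathbf v})+wV+\sum_x\mathbf q|\nabla\mathbf v|+\sum_\Lambda\Theta|\mathbf h|\Big),$$
where $C_1$ does not depend on $\varepsilon$ or $c_0$. Insert Lemma 5.4. Choose $\varepsilon$ and $c_0$ so small that $C_1(4\varepsilon+2\kappa\max\Theta)\le1/2$, and absorb the resulting multiple of $\|\mathbf h\|_1$.

The Cauchy–Schwarz inequality gives
$$\sum_\Lambda\Theta|\mathbf h|\le\sum_\Lambda\Theta|\mathbf f-\mathbf v|+2\eta\sqrt m\,\Big(\sum_\Lambda\Theta^2\Big)^{1/2}.$$
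By (5.9) and $\rho\lambda\le27$, its expectation is at most $C(wV+N^2\eta)$. Similarly,
$$\mathbb E\sum_x\Theta\sigma_{\mathbf v}\le C(w^3E+wV),\qquad\mathbb E\sum_x\mathbf q|\nabla\mathbf v|\le CwV.$$
Including the contribution of $\mathcal G^c$, we obtain
$$\mathbb E\,\|\mathbf h\|_1\le C\big(w^3E+wV+N^2\eta+1\big). \tag{5.10}$$
Take $z$ optimal, add $\|\mathbf v-\mathbf f\|_1\le CwV$, and divide by $N^2$. $\square$

### 5.3. Proof of Theorem 3.1

Constants here depend on $f$. We keep the parameters of Section 5.2. Since $\ln N\le N^{2/3}$, we have $K_*\ge\frac12c_*(m/N)^{1/3}$, so we may assume that $K_*$ is large.

*Upper bound.* Let $r_l$ be the signed distance to $\Gamma_l$, positive inside. Put $\chi_l=(1-c_1\kappa|r_l|)_+$ and
$$p=\sum_l\operatorname{sign}(\alpha_l)\,\chi_l\prod_{j\ne l}(1-\chi_j)\,\nabla r_l.$$
Then $|p|\le1$, and $p$ is $\kappa$-Lipschitz if $c_1$ is small and $K_*$ is large. On each curve, $p=Df/|Df|$ except within distance $1/(c_1\kappa)$ of another curve.

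For disjoint curves this gives $E=0$. For transversal crossings it gives $E\le CN/K_*$, which is at most $CN\rho^{2/3}$ when $m\ge N^{7/5}$. In both cases $E\le CN/w^2$, and (5.10) gives the upper bound.

*Lower bound.* Lemma 5.4 with $\Theta\equiv1$, together with Lemma 5.3 and (5.10), gives
$$\mathbb E\,\|\sigma_{\mathbf u}\|\le CN/w^2. \tag{5.11}$$
We show that an array with so small a defect cannot have a sharp edge.

Write $r=r_1$, $\nu=\nabla r$, $\nu^\perp=(-\nu_2,\nu_1)$ and $\Pi(\nu)=\nu_1\nu_2(\nu_2-\nu_1)$. The normal of $\Gamma_1$ takes every direction. We can therefore fix a disc of radius $cN$, centred on $\Gamma_1$ and at distance at least $cN$ from the other curves, on which $\Pi(\nu)$ does not vanish and $|\nabla^2r|\le C/N$.

Let $\chi\ge0$ be a smooth cutoff supported in this disc, equal to $1$ on the concentric disc of half the radius, with $|\nabla\chi|\le C/N$. Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta'(0)=1$. For $1\le\ell\le w$, put
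$$Y=\chi\,\zeta(r/\ell)\,\nu^\perp.$$

On the support of $Y$, the field $p$ is parallel to $\nu$. Hence $|\nu^\perp\cdot\xi|^2\le|\xi|^2-(p\cdot\xi)^2\le2|\xi|\,d(p,\xi)$ there. By summation by parts and (5.11),
$$\mathbb E\,\Big|\sum_x\mathbf u\operatorname{div}Y\Big|\le C\,\mathbb E\sqrt{J(\mathbf u)\|\sigma_{\mathbf u}\|}\le CN/w. \tag{5.12}$$

Now expand the backward differences in $\operatorname{div}Y$, using $r(x-e_j)=r(x)-\nu_j+O(1/N)$. The first order terms cancel because $\nu^\perp\cdot\nu=0$. The second order terms involve $\sum_j\nu_j^\perp\nu_j^2=\Pi(\nu)$. Since $\ell^3\le w^3\le N$,
$$\operatorname{div}Y=-\frac{\chi\,\Pi(\nu)}{2\ell^2}\,\zeta''(r/\ell)+O(\ell^{-3}).$$
This array is supported on $O(N\ell)$ points, so $\|\operatorname{div}Y\|_2^2\le CN\ell^{-3}$.

The main term is $O(\ell^{-3})$-Lipschitz. Also, $f-\alpha_11_{A_1}$ is constant near the support of $Y$, and $\sum_x\operatorname{div}Y=0$. Replacing the sum by an integral in normal coordinates, and using $\int_0^\infty\zeta''=-1$, gives
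$$\sum_x\mathbf f\operatorname{div}Y=\frac{\alpha_1}{2\ell}\int_{\Gamma_1}\chi\,\Pi(\nu)\,ds+O(N\ell^{-2}).$$
The absolute value of this is at least $cN/\ell$ once $\ell$ exceeds a constant $\ell_0$.

Choose $\ell=c_2w$, with $c_2$ so small that the bound in (5.12) is at most half of $cN/\ell$. The assumption $m\le cN^2$ ensures $\ell\ge\ell_0$. Then $\mathbb E\,|\sum_x(\mathbf u-\mathbf f)\operatorname{div}Y|\ge cN/(2\ell)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\|\mathbf u-\mathbf f\|_2^2\ge cN\ell\ge cN\rho^{-1/3}.$$
Dividing by $N^2$ completes the proof. $\square$

### 5.4. Proof of Proposition 3.3

(a) Let $n=\lceil m^{1/(1+\beta)}\rceil$, and fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1/4$. For $\omega\in\{0,1\}^n$, the function
$$\psi_\omega(x)=\sin2\pi\Big(x_2-n^{-\beta}\sum_{i=0}^{n-1}\omega_i\,\zeta(nx_1-i)\Big),\qquad x\in[0,1)^2,$$
belongs to $\Psi_\beta$.

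By assumption, $Nn^{-\beta}$ is large. Flipping $\omega_i$ therefore changes at most $CN^2n^{-1-\beta}\le C/\rho$ pixels. With probability at least $c$, the set $\Lambda$ misses all of them, and the data do not depend on $\omega_i$.

On the other hand, the flip exchanges the values $0$ and $1$ on at least $cN^2n^{-1-\beta}$ whole pixels, and these sets are disjoint for different $i$. Averaging over uniform $\omega$ and summing over $i$ gives an error of at least $cn^{-\beta}$.

(b) For fixed $\Lambda$, the output lies in a subspace $W\subset L_2(\mathbb T)$ of dimension at most $m$. Let $\pi_j\in[0,1]$ be the squared norm of the projection of $e^{2\pi ij\cdot x}$ onto the complexification of $W$. Then $\sum_j\pi_j\le m$.

For the disc, the classical Bessel asymptotics give $|\hat f(j)|^2\le C|j|^{-3}$ and $\sum_{|j|>R}|\hat f(j)|^2\ge c/R$. The mean squared distance from a uniformly translated disc to $W$ is thus
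$$\sum_j|\hat f(j)|^2(1-\pi_j)\ge c/R-CmR^{-3}.$$
Take $R$ to be a large multiple of $\sqrt m$. For an output array, replacing $f$ by its pixel means changes the squared error by $O(1/N)$, which is negligible when $m\le cN^2$.

(c) We use pixel units, so the disc has radius $N/4$. Remove from its top a cap of depth $t=c_1/(\rho^2N)$, with $c_1$ small. In the stated range, $32\le t\le c_1N$. The remaining set has anisotropic perimeter $2N-2t$, so its pixel means $\mathbf f'$ satisfy $J_1(\mathbf f')\le2N-2t$.

Restoring the observed values increases $J_1$ by at most $4\sum_\Lambda|\mathbf f-\mathbf f'|$. The expectation of this is at most $C\rho t^{3/2}N^{1/2}\le t/2$. Thus, with probability at least $1/2$, every solution satisfies $J_1(\mathbf u)\le2N-t$.

Consider the rows and columns that cross the disc at distance at least $t/32$ from both parallel tangents. There are at least $N-t/4$ of them. Suppose line $i$ has $n_i$ pixels inside the disc, and squared error $\varepsilon_i$. It has at least $n_i/2$ pixels outside the disc. Its periodic variation is at least twice its oscillation, and hence at least $2-C\sqrt{\varepsilon_i/n_i}$.

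At distance $j$ from the nearer tangent we have $n_i\ge c\sqrt{Nj}$, so $\sum_i1/n_i\le C$. By the Cauchy–Schwarz inequality,
$$J_1(\mathbf u)\ge2N-t/2-C\|\mathbf u-\mathbf f\|_2.$$
Hence $\|\mathbf u-\mathbf f\|_2\ge ct$ with probability at least $1/2$. Since $t^2/N^2=c_1^2(N/m)^4$, the claim follows. $\square$

### 5.5. Proof of Theorem 4.1

We work on $\mathbb T$. Since $m\le N^{3/2}$, we have $K_*\ge c_*m/(3N)$ and $1/N\le m^{-2/3}$. Put $R=C_2N/m$ with $C_2$ large, so that $R^2\ge C_2^2/N$. Fix a small dyadic number $\delta_0$, depending on $H$. We may assume $R\le\delta_0$, since otherwise the bound is trivial. Let $\Gamma=\{\psi=0\}$.

For a set $A$, let $t_A$ be the infimum of $f$ over the $2/N$-neighbourhood of $A$. For dyadic $\delta\in[R^2,\delta_0]$, put $r=\max\{\delta,R\}$. We construct an exceptional set $X_\delta$ and a deterministic family of at most $C\delta^{-2}$ sets $A$ with two properties.

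1. Each $A$ has perimeter at most $Cr$, and $\mathcal E(1_A,C_1/r)=0$, where $C_1\ge1$ depends only on $H$.
2. Each $x\notin X_\delta$ lies in some $A$ with $t_A\ge f(x)-C\delta$.

*The case $\delta\ge R$.* Let $X_\delta=\{|\psi|\le3H/N\}$, which has area at most $C/N$. Cover the points at distance at least $3\delta$ from $\Gamma$ by discs of radius $\delta$ centred on a $\delta$-net.

Near $\Gamma$, one of $(x_1,\psi)$ and $(x_2,\psi)$ is a local $C^{1,1}$ chart with uniform bounds. In these charts, cover the remaining points outside $X_\delta$ by $O(1/\delta)$ squares of side $C\delta$ with corners rounded at radius $\delta$. Place each square in $\{|\psi|>3H/N\}$, with one side on $\psi=\pm3H/N$.

The unit normal of each set extends to a $C_1/\delta$-Lipschitz field, which gives property 1. Each set has diameter $O(\delta)$, and its $2/N$-neighbourhood avoids $\Gamma$, which gives property 2.

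*The case $\delta<R$.* Let $X_\delta$ be the $7R$-neighbourhood of $\Gamma$, which has area at most $CR$. Take all discs of radius $R+\delta$ centred on a $\delta$-net. Property 1 is clear.

Given $x\notin X_\delta$, choose a unit vector $\nu$ with $\nabla f(x)=|\nabla f(x)|\nu$. On the disc of radius $R$ centred at $x+R\nu$, we have $\nabla f(x)\cdot(y-x)\ge0$, and hence $f(y)\ge f(x)-CR^2$. Some disc $A$ of the family contains this disc and lies within $2\delta$ of it. The $2/N$-neighbourhood of $A$ avoids $\Gamma$, and $R^2\le\delta$. Thus $t_A\ge f(x)-C\delta$, which is property 2.

*Summation.* Choose $C_2$ so that $C_1/R\le K_*$. Lemma 2.4 and Theorem 2.2, applied to $1_A$ with $K=C_1/r$, give
$$\mathbb E\,\big|\{x\in A:u^\Lambda(x)\le t_A-\delta\}\big|\le C\big(r^{2/3}m^{-2/3}+r/N+N^{-2}\big)\le Cr^{2/3}m^{-2/3}.$$
By property 2, for a constant $C_3$,
$$\delta^2\,\mathbb E\,\big|\{f-u^\Lambda>C_3\delta\}\big|\le\delta^2|X_\delta|+C\max\{\delta,R\}^{2/3}m^{-2/3}.$$
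Sum over dyadic $\delta\in[R^2,\delta_0]$. Since $|f-u^\Lambda|\le1$ and $R^{2/3}\ln(1/R)\le C$, we obtain
$$\mathbb E\,\|(f-u^\Lambda)_+\|_{L_2}^2\le C\big(R^4+R^3+N^{-1}+m^{-2/3}\big)\le C\big((N/m)^3+m^{-2/3}\big).$$
The same argument, applied to $1-f$ and $1-u^\Lambda$, bounds the negative part. $\square$

## 6. Conclusion

Isotropic TV minimization exploits the smoothness of edges, although its objective measures only their length. From random pixels, the continuous model attains the minimax rates for smooth shapes and for cartoon images in explicit ranges of $m$. On piecewise constant images with smooth edges, the usual finite difference model has error of exact order $(mN)^{-1/3}$, which is optimal at $m\asymp N$.

Our results are for periodic two-dimensional images, and noise is treated only as a bounded perturbation. Higher dimensions and sharp rates under random noise remain open. We also do not know whether the term $(N/m)^3$ in Theorem 4.1 is sharp, or whether some local discretization of TV retains the rate $m^{-2/3}$ throughout $N\lesssim m\lesssim N^{3/2}$.
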